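\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ops}{\texttt{ops}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\title{From Energy to Expressions: A Short Proof of\\
Operator-Preserving Approximation for Poisson Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic solvers for partial differential equations (PDEs) search over formulas
built from a prescribed set of operators. A theorem of Bhatnagar, Liang, Patel
and Yang states that, for the Poisson equation, arithmetic and the operators of
the data suffice to reach $L^2$ accuracy $\delta$ at a cost polynomial in
$\delta^{-1}$. Their proof uses Brownian motion and Monte Carlo estimates from
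the literature. We give a short deterministic proof from integration by parts
and Parseval's identity. It applies to every bounded domain, and the
approximant is the boundary function plus a polynomial. The resulting cost is
$O(\delta^{-d})$ in dimension $d$. On convex domains, the setting of those Monte
Carlo estimates, we also derive an exponent independent of $d$ directly from
the mean value formula. Finally, we reduce the policy gradient theorem of the
same paper to a one-step inequality.
\end{abstract}

\section{Introduction}

A formula for the solution of a PDE can be read and manipulated in ways that a
table of values cannot. Symbolic solvers, such as the finite expression method
(FEX) \cite{fex}, look for such a formula among the expressions generated by a
list of operators. The list must be chosen in advance, so one would like to
read it off from the equation.

The model case is the Poisson equation on a bounded domain $\Omega\subset\R^d$,
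\begin{equation}\label{eq-poisson}
 -\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega.
\end{equation}
Suppose that $f$ is H\"older continuous on $\overline\Omega$, that $g$ extends
to a function in $C^2(\overline\Omega)$, and that
$\D(x):=\dist(x,\partial\Omega)$ has an explicit expression. The main theorem
of Bhatnagar, Liang, Patel and Yang \cite[Theorem~2.1]{blpy} states that for
each $\delta\in(0,1)$ there is an expression $\tilde u$, formed from $+$,
$\times$, $(\cdot)^2$ and the operators of $\D$, $f$ and $g$, with
\begin{equation}\label{eq-claim}
 \|u-\tilde u\|_{L^2(\Omega)}\le\delta,\qquad
 \ops(\tilde u)\le\texttt{poly}(\delta^{-1})\,\bigl(\ops(f)+\ops(g)\bigr).
\end{equation}
Here $\ops$ counts the operations in one evaluation. The problem is fixed
before $\delta$ is chosen, and the polynomial depends on the problem.

The proof in \cite{blpy} writes $u$ as an expectation over Brownian paths,
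following \cite{kos}, and samples the paths by the walk on spheres. Its two
polynomial error bounds are quoted from Grohs and Herrmann \cite{gh}, who work
with convex domains and Lipschitz $f$. This suggests a question:
\emph{how much information about $u$ and $\Omega$ does \eqref{eq-claim}
require?}

The energy estimate turns out to be enough. Since $u-g$ vanishes on the
boundary, it can be extended by zero to a cube without increasing its energy.
The geometry of $\Omega$ then plays no further part, and a truncated Legendre
series gives the approximant. Our contributions are the following.

\begin{enumerate}
\item \textbf{A short proof of the approximation theorem.}
Theorem~\ref{thm-main} establishes \eqref{eq-claim} on every bounded domain,
with an explicit polynomial of degree $d$. Beyond calculus, the proof uses only
that the Legendre polynomials form an orthogonal basis and satisfy Legendre's
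equation.

\item \textbf{Dependence on the dimension.}
The statement in \cite{blpy} does not restrict the degree of the polynomial,
but on convex domains the estimates of \cite{gh} give a degree independent of
$d$. Theorem~\ref{thm-dim} recovers this additional feature without Brownian
motion, stopping times or Green's functions.

\item \textbf{Policy gradient convergence.}
Theorem~\ref{thm-pg} gives a short proof of the other theorem of that paper,
\cite[Theorem~4.1]{blpy}, with smaller constants.
\end{enumerate}
The three proofs are independent, and only the first is needed for
\eqref{eq-claim}.

\subsection{Related work}

The walk on spheres is due to Muller \cite{muller}, and Binder and Braverman
\cite{bb} described how its speed depends on the boundary. Grohs and Herrmann
\cite{gh} used it to construct neural networks for \eqref{eq-poisson}. Beznea,
C\^impean, Lupa\c{s}cu-Stamate, Popescu and Zarnescu \cite{bclpz} stop the walk
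after a deterministic number of steps. They obtain polynomial bounds in the
uniform norm under a uniform exterior ball condition, and convergence without
a rate on arbitrary domains. More recently, Kleinberg and Kruse \cite{kk}
treated drift and killing on convex domains, and Liu and Yang \cite{ly} obtained
finite expressions of cost polynomial in $d$ and $\delta^{-1}$ for several
equations, including the Laplace equation on a half-space. All of these
arguments are probabilistic.

The tools in our main proof are classical. The truncation is the usual way to
show that a continuous $H^1$ function with zero boundary values lies in $H^1_0$
\cite[Theorem~9.17]{brezis}. The Legendre estimate is a basic one in the theory
of spectral methods; see Canuto and Quarteroni \cite{cq}. Approximation on an
irregular domain by orthogonal polynomials of a surrounding cube is studied by
Adcock and Huybrechs \cite{ah}. Our observation is that these tools already
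prove \eqref{eq-claim}, with no condition on the boundary. We prove each
estimate that we use.

\section{Symbolic Approximation for Poisson Equations}

Throughout, $\Omega$ is a nonempty bounded open set, the interior of the
compact domain of \cite{blpy}, and $\overline\Omega\subset Q:=(-a,a)^d$. We
assume that $f\in C(\overline\Omega)$, that $g\in C^2(\overline\Omega)$, and
that $u\in C^2(\Omega)\cap C(\overline\Omega)$ solves \eqref{eq-poisson}. We
write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and set
\[
 w:=u-g,\quad F:=f+\Delta g,\qquad\text{so that}\qquad
 -\Delta w=F\ \text{ in }\Omega,\quad w=0\ \text{ on }\partial\Omega.
\]
As in the construction of \cite{blpy}, the letter $g$ also denotes the extended
boundary function, the data are expressions that can be evaluated on $\R^d$,
and expressions may contain real constants. An evaluation of $f$ or $g$ counts
as at least one operation.

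\subsection{Arbitrary domains}

\begin{theorem}\label{thm-main}
Let $\delta\in(0,1)$, $K:=2a^2\|F\|$ and $n:=\lfloor K/\delta\rfloor+1$. There
is a polynomial $p$ such that $\tilde u:=g+p$ has the following properties:
\begin{enumerate}
\item $\|u-\tilde u\|\le\delta$;
\item $\tilde u$ is formed from $+$, $\times$ and the operators of $g$;
\item $\ops(\tilde u)\le\ops(g)+2n^d$.
\end{enumerate}
In particular, \eqref{eq-claim} holds with
$\textup{\texttt{poly}}(\delta^{-1})=1+2(1+K\delta^{-1})^d$.
\end{theorem}

\begin{proof}
We first replace $w$ by a function of compact support. Since $K/n<\delta$, the
number $\varepsilon:=(\delta-K/n)|\Omega|^{-1/2}$ is positive. Take a smooth
$\chi:\R\to[0,1]$ that vanishes near $0$ and equals $1$ outside
$(-\varepsilon,\varepsilon)$, and put
\[
 v(x):=\int_0^{w(x)}\chi(t)\,dt .
\]
Then $|v-w|\le\varepsilon$. Also $v\in C^2_c(\Omega)$, because $w$ is
continuous on $\overline\Omega$ and zero on $\partial\Omega$. As
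$\nabla v=\chi(w)\nabla w$ and $\chi^2\le\chi$, integration by parts gives
\[
 \|\nabla v\|^2\le\int_\Omega\nabla v\cdot\nabla w=\int_\Omega Fv\le\|F\|\|v\|,
 \qquad
 \|v\|^2=-2\int_\Omega x_1v\,\partial_1v\le2a\|v\|\|\nabla v\|.
\]
Hence $\|\nabla v\|\le2a\|F\|$.

Next, extend $v$ by zero to $Q$ and expand it as $v=\sum_kc_k\psi_k$. Here
$(\psi_k)_{k\in\mathbb N_0^d}$ is the orthonormal basis of $L^2(Q)$ obtained by
normalizing the products $\prod_iP_{k_i}(x_i/a)$ of Legendre polynomials.
Legendre's equation $-((1-t^2)P_j')'=j(j+1)P_j$ says that
\[
 \mathcal L\psi_k=\lambda_k\psi_k,\qquad\text{where}\quad
 \mathcal L:=-\sum_{i=1}^d\partial_i(a^2-x_i^2)\partial_i,\quad
 \lambda_k:=\sum_{i=1}^dk_i(k_i+1).
\]
Since $v\in C_c^2(Q)$, integration by parts shows that $\mathcal Lv$ has
coefficients $\lambda_kc_k$. By Parseval's identity,
\begin{equation}\label{eq-parseval}
 \sum_k\lambda_kc_k^2=\int_Qv\,\mathcal Lv
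 =\sum_{i=1}^d\int_Q(a^2-x_i^2)(\partial_iv)^2\le a^2\|\nabla v\|^2\le K^2 .
\end{equation}
Let $p$ be the sum of the terms $c_k\psi_k$ with all $k_i<n$. Every omitted
term has $\lambda_k\ge n^2$, so $\|v-p\|_{L^2(Q)}\le K/n$. Therefore
\[
 \|u-(g+p)\|\le\|w-v\|+\|v-p\|\le\varepsilon|\Omega|^{1/2}+K/n=\delta .
\]

Finally, Horner's rule, applied to one variable at a time, evaluates $p$ with
$C_d$ additions and multiplications, where $C_0=0$ and $C_j=nC_{j-1}+2(n-1)$.
Thus $C_d=2(n^d-1)$. Evaluating $g$ and adding it costs $\ops(g)+1$ more.
\end{proof}

This proves \cite[Theorem~2.1]{blpy}, without using the H\"older exponent of
$f$ or the formula for $\D$. We record three further features of the argument.
(1) No intermediate value is reused, so the bound also holds for expression
trees, the representation used by FEX.
(2) The proof covers weak solutions. If $w\in H^1_0(\Omega)$ solves
$-\Delta w=F$, then testing with $w$ gives $\|\nabla w\|\le2a\|F\|$. Since
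$K/n<\delta$, any $v\in C_c^\infty(\Omega)$ close enough to $w$ in $H^1$ can
replace the truncation.
(3) No formula for the extension of $g$ is needed if that extension is $C^2$
near $\overline\Omega$. Multiply it by a cutoff to obtain $\bar g\in C^2_c(Q)$
equal to $g$ on $\overline\Omega$, and apply \eqref{eq-parseval} to $v+\bar g$.
After replacing $K$ by $K+a\|\nabla\bar g\|_{L^2(Q)}$, we obtain an approximant
that is itself a polynomial.

\subsection{Dependence on the dimension}

By Theorem~\ref{thm-main}, the operators of $f$ and $\D$ are not needed for
\eqref{eq-claim}. Their use is to lower the exponent when $d$ is large and the
boundary is sufficiently regular. The estimator below is essentially that of
\cite{bclpz}; only its analysis is shortened. Let $\ell$ be the diameter of
$\Omega$. In this subsection, as in \cite{gh,blpy}, computed values may be
reused.

\begin{theorem}\label{thm-dim}
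Suppose that $|w|\le A\,\D$ on $\overline\Omega$. This holds with
$A=\ell\|F\|_\infty/2$ when $\Omega$ is convex. Let $\delta\in(0,1)$ and
$H:=\|g\|_\infty+\ell^2\|f\|_\infty$, and take positive integers
\[
 N\ge2|\Omega|A^2\ell^2\delta^{-2},\qquad M\ge2|\Omega|H^2\delta^{-2}.
\]
Then some $\tilde u$ formed from $+$, $\times$, $(\cdot)^2$, $\D$, $f$ and $g$
satisfies $\|u-\tilde u\|\le\delta$ and
\[
 \ops(\tilde u)\le MN\bigl(4d+3+\ops(\D)+\ops(f)+\ops(g)\bigr).
\]
\end{theorem}

\begin{proof}
Let $Y$ and $V$ be uniform on the unit sphere and the unit ball, respectively.
For $x\in\Omega$ and $0<s<r:=\D(x)$, the divergence theorem gives
$\frac{\partial}{\partial s}\E u(x+sY)=-\frac sd\,\E f(x+sV)$. Integration over
$(0,r)$ yields the mean value formula
\begin{equation}\label{eq-mean}
 u(x)=\E u(x+rY)+\frac{r^2}{2d}\,\E f(x+rZ),
\end{equation}
where $Z:=\tau V$, and $\tau$ is independent of $V$ with density $2t$ on
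$[0,1]$. The formula also holds on $\partial\Omega$, where $r=0$.

Take independent copies $Y_k,Z_k$ of $Y,Z$, the same for all starting points
$x\in\Omega$, and define
\[
 X_0:=x,\qquad r_k:=\D(X_k),\qquad X_{k+1}:=X_k+r_kY_k\in\overline\Omega .
\]
The increments have conditional mean zero and length $r_k$. Thus, for $k<m$,
\begin{equation}\label{eq-increments}
 \E\Bigl[\sum_{j=k}^{m-1}r_j^2\Bigm|X_0,\dots,X_k\Bigr]
 =\E\bigl[|X_m-X_k|^2\bigm|X_0,\dots,X_k\bigr]\le\ell^2 .
\end{equation}
In particular $\sum_{j<N}\E r_j^2\le\ell^2$ for every $x$, so we can fix $m<N$
with $\int_\Omega\E r_m^2\,dx\le|\Omega|\ell^2/N$. Set
\[
 S(x):=g(X_m)+\frac1{2d}\sum_{k<m}r_k^2f(X_k+r_kZ_k).
\]
Applying \eqref{eq-mean} $m$ times gives $u(x)-\E S(x)=\E w(X_m)$, whose square
is at most $A^2\E r_m^2$. Moreover, two applications of \eqref{eq-increments}
give
\[
 \E\Bigl(\sum_{k<m}r_k^2\Bigr)^2
 \le2\,\E\sum_{k<m}r_k^2\sum_{j=k}^{m-1}r_j^2\le2\ell^4,
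\]
so $\E S(x)^2\le H^2$. The average $\bar S$ of $M$ independent copies of $S$
therefore satisfies
\[
 \E\|u-\bar S\|^2
 =\int_\Omega\Bigl((u-\E S)^2+\frac{\operatorname{Var}S}{M}\Bigr)dx
 \le|\Omega|\Bigl(\frac{A^2\ell^2}{N}+\frac{H^2}{M}\Bigr)\le\delta^2 .
\]
Let $\tilde u$ be a realization of $\bar S$ with error at most $\delta$. Each
of its $M$ walks has $m<N$ steps, each costing at most
$4d+3+\ops(\D)+\ops(f)$ operations. The remaining work is at most $\ops(g)+3$
per walk.

It remains to verify the hypothesis for convex $\Omega$. Given $x\in\Omega$,
let $z$ be a nearest boundary point and $\nu$ the inward unit normal of a
supporting hyperplane at $z$. Then $t(y):=(y-z)\cdot\nu$ lies in $[0,\ell]$ on
$\overline\Omega$. The function $b:=\frac12\|F\|_\infty\,t(\ell-t)$ is
nonnegative there and satisfies $-\Delta b=\|F\|_\infty$. By the maximum
principle, $|w(x)|\le b(x)\le\frac12\ell\|F\|_\infty\D(x)$.
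\end{proof}

The cost is thus $O(\delta^{-4})$. On convex domains, the constant is
polynomial in $d$, $\ell$, $|\Omega|$, and the norms and costs of the data. The
same exponent holds if every boundary point $z$ is touched by an exterior ball
$B(\xi,\rho)$ of fixed radius. In that case the barrier
\[
 b(y):=\frac{\|F\|_\infty}{2d}(\ell+\rho)^{d+2}
 \bigl(\rho^{-d}-|y-\xi|^{-d}\bigr)
\]
gives $A=\frac12\|F\|_\infty(\ell+\rho)^{d+2}\rho^{-d-1}$. Better exponents are
known for convex domains \cite{bclpz}. We do not claim an exponent independent
of $d$ on arbitrary domains.

\section{Policy Gradients for the Finite Expression Method}

FEX searches for an expression $\theta$ by sampling it from a policy $p_\phi$.
It maximizes the expected reward $J(\phi):=\E_{\theta\sim p_\phi}R(\theta)$,
where $0\le R\le1$, over a nonempty closed convex set $\Phi$ in a Euclidean
space. As in \cite[Section~4]{blpy}, we assume that
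$R(\theta)\nabla\log p_\phi(\theta)$ has mean $\nabla J(\phi)$ and mean squared
deviation at most $\sigma^2$.

The stochastic projected policy gradient method starts at $\phi_0\in\Phi$. At
step $t$ it forms the average $G_t$ of $B$ independent samples of this
estimator at $\phi_t$, and sets $\phi_{t+1}:=\Pi_\Phi(\phi_t+\eta G_t)$, where
$\Pi_\Phi$ is the Euclidean projection. Its output $\hat\phi$ is drawn
uniformly from $\phi_1,\dots,\phi_T$. We write $N_\Phi$ for the normal cone and
put $\Gamma:=\sup_\Phi J-J(\phi_0)$.

\begin{theorem}\label{thm-pg}
If $\nabla J$ is $L$-Lipschitz and $0<\eta\le1/(2L)$, then
\begin{equation}\label{eq-pg}
 \E\Bigl[\dist\bigl(0,-\nabla J(\hat\phi)+N_\Phi(\hat\phi)\bigr)^2\Bigr]
 \le\frac{2\sigma^2}{B}+\frac{4\Gamma}{\eta T}.
\end{equation}
The right side is at most $\epsilon^2$ when $B\ge4\sigma^2/\epsilon^2$ and
$T\ge8\Gamma/(\eta\epsilon^2)$, so $O(\epsilon^{-4})$ samples suffice.
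\end{theorem}

\begin{proof}
Fix $t$, and let $s:=(\phi_{t+1}-\phi_t)/\eta$ and $e:=G_t-\nabla J(\phi_t)$.
The projection satisfies $G_t-s\in N_\Phi(\phi_{t+1})$. Testing this against
$\phi_t\in\Phi$ gives $G_t\cdot s\ge|s|^2$. By smoothness,
\begin{equation}\label{eq-ascent}
 \frac{J(\phi_{t+1})-J(\phi_t)}{\eta}
 \ge(G_t-e)\cdot s-\frac{\eta L}{2}|s|^2\ge\frac34|s|^2-e\cdot s .
\end{equation}
Consequently,
\begin{align*}
 \dist\bigl(0,-\nabla J(\phi_{t+1})+N_\Phi(\phi_{t+1})\bigr)^2
 &\le|e-s+\nabla J(\phi_t)-\nabla J(\phi_{t+1})|^2\\
 &\le2|e-s|^2+\tfrac12|s|^2 &&[\eta L\le\tfrac12]\\
 &=2|e|^2+4\bigl(\tfrac58|s|^2-e\cdot s\bigr)\\
 &\le2|e|^2+\tfrac4\eta\bigl(J(\phi_{t+1})-J(\phi_t)\bigr).
 &&[\text{by \eqref{eq-ascent}}]
\end{align*}
Take expectations, use $\E|e|^2\le\sigma^2/B$, and average over
$t=0,\dots,T-1$. The last term telescopes, which proves \eqref{eq-pg}.
\end{proof}

In \cite[Theorem~4.1]{blpy}, the constants $2$ and $4$ of \eqref{eq-pg} are
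replaced by the larger numbers $2+2/(\eta L(1-2\eta L))$ and
$2+4/(1-2\eta L)$, so that theorem follows. Those constants also appear in Xu,
Jin and Yang \cite[Theorem~2]{xjy}, whose argument allows nonconvex
constraints. The saving here comes from convexity, through the inequality
$G_t\cdot s\ge|s|^2$, which we use as Ghadimi, Lan and Zhang do \cite{glz}. The
passage from the step length to the distance from the normal cone is also
standard; see \cite[Appendix~B]{aklm}.

\section{Conclusions}

The operator-preserving approximation theorem for the Poisson equation follows
from an energy estimate and a Legendre expansion, on every bounded domain. For
a fixed problem, polynomial cost requires only arithmetic and one evaluation of
the boundary function. The operators of the source and of the distance function
serve to make the exponent independent of the dimension, and on convex domains
this follows from the mean value formula and a variance bound.

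\begin{thebibliography}{99}

\bibitem{ah} B.~Adcock and D.~Huybrechs, \emph{Approximating smooth,
multivariate functions on irregular domains}, Forum Math. Sigma, 8 (2020);
arXiv:1802.00602.

\bibitem{aklm} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan, \emph{On
the theory of policy gradient methods: Optimality, approximation, and
distribution shift}, J. Mach. Learn. Res., 22 (2021); arXiv:1908.00261.

\bibitem{bclpz} L.~Beznea, I.~C\^impean, O.~Lupa\c{s}cu-Stamate, I.~Popescu,
and A.~Zarnescu, \emph{From Monte Carlo to neural networks approximations of
boundary value problems}, arXiv:2209.01432.

\bibitem{blpy} R.~Bhatnagar, L.~Liang, K.~Patel, and H.~Yang, \emph{From
equations to insights: Unraveling symbolic structures in PDEs with LLMs},
arXiv:2503.09986.

\bibitem{bb} I.~Binder and M.~Braverman, \emph{The rate of convergence of the
walk on spheres algorithm}, Geom. Funct. Anal., 22 (2012), pp.~558--587.

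\bibitem{brezis} H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and
Partial Differential Equations}, Springer, 2011.

\bibitem{cq} C.~Canuto and A.~Quarteroni, \emph{Approximation results for
orthogonal polynomials in Sobolev spaces}, Math. Comp., 38 (1982), pp.~67--86.

\bibitem{glz} S.~Ghadimi, G.~Lan, and H.~Zhang, \emph{Mini-batch stochastic
approximation methods for nonconvex stochastic composite optimization}, Math.
Program., 155 (2016), pp.~267--305.

\bibitem{gh} P.~Grohs and L.~Herrmann, \emph{Deep neural network approximation
for high-dimensional elliptic PDEs with boundary conditions}, IMA J. Numer.
Anal., 42 (2022); arXiv:2007.05384.

\bibitem{kk} K.~Kleinberg and T.~Kruse, \emph{Walk-on-Spheres Monte Carlo and
deep neural network approximations of elliptic PDEs with drift and killing},
arXiv:2608.09494.

\bibitem{kos} A.~E. Kyprianou, A.~Osojnik, and T.~Shardlow, \emph{Unbiased
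`walk-on-spheres' Monte Carlo methods for the fractional Laplacian}, IMA J.
Numer. Anal., 38 (2018).

\bibitem{fex} S.~Liang and H.~Yang, \emph{Finite expression method for solving
high-dimensional partial differential equations}, arXiv:2206.10121.

\bibitem{ly} Z.~H. Liu and H.~Yang, \emph{Finite expression approximation of
high-dimensional PDEs without the curse of dimensionality}, arXiv:2609.32229.

\bibitem{muller} M.~E. Muller, \emph{Some continuous Monte Carlo methods for
the Dirichlet problem}, Ann. Math. Statist., 27 (1956), pp.~569--589.

\bibitem{xjy} Y.~Xu, R.~Jin, and T.~Yang, \emph{Non-asymptotic analysis of
stochastic methods for non-smooth non-convex regularized problems},
arXiv:1902.07672.

\end{thebibliography}
\end{document}
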